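# FROM POTENTIAL RESPONSES TO CAUSAL EFFECTS: IDENTIFICATION FROM INDEPENDENCE ASSUMPTIONS IS UNDECIDABLE WHEN COVARIATE RANGES ARE UNSPECIFIED

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal assumptions can be stated by a diagram or, in Rubin's model, by a list of conditional independencies involving potential responses. For diagrams, a polynomial-time algorithm decides whether the effect of an intervention is identifiable. This paper shows that for lists there is no algorithm, and no complete calculus, when the ranges of the covariates are left unspecified. Consequently, no computable translation from lists to diagrams preserves identifiability.

The result holds for strictly positive distributions with three covariates, three binary responses, and binary treatments whose number is part of the input. The lists contain only ignorability conditions, instrument conditions, and the Markov conditions of one six-node Bayesian network. Each statement is asserted for all treatment levels and conditions on nothing but pre-treatment covariates.

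Finally, we allow many-valued treatments, read the assumptions one treatment level at a time, and permit conditioning on responses. No algorithm then separates lists that determine an average treatment effect from lists that, for suitable data, admit two values of it nearly one apart.

## 1 Introduction

Pearl [1995] compares two languages for causal inference. In one, the analyst draws a diagram. In the other, due to Rubin [1974], the analyst asserts independencies involving a vector of potential responses. Pearl translates the back-door criterion into strong ignorability and argues that the two languages lead to the same formal conclusions.

For diagrams, the identification problem has since been solved. The do-calculus is complete, and identifiability can be tested in polynomial time [Shpitser & Pearl 2006, Huang & Valtorta 2006]. The calculus can also be phrased in potential responses, provided the assumptions come from a diagram [Malinsky et al. 2019]. An analyst working in Rubin's model, however, need not start from a diagram. Such an analyst may judge one treatment to be ignorable, another to be an instrument, and two responses to be unrelated given the covariates. One would like a calculus that finds every effect determined by judgments of this kind.

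The aim of this paper is to show that no such calculus exists. The obstacle does not come from zero probabilities or from a failure of overlap. It comes from the ability of ignorability judgments to *equate* two causal effects without making either one observable. Combined with a small Bayesian network, these equalities express matrix equations, and through them the relations of any finitely presented group.

Section 2 reviews Rubin's model. Section 3 shows how two interventions can be linked, and Section 4 uses links to encode a group. Section 5 proves undecidability and discusses related work. Section 6 treats average treatment effects and large failures of identification.

## 2 Rubin's Model and Independence Assumptions: A Review

We consider a study with covariates $C=(C_1,C_2,C_3)$, a finite family of treatments $Z=(Z_t)_{t\in M}$ assigned together, and a response $Y=(Y_1,Y_2,Y_3)\in\{0,1\}^3$. The covariates take values in standard Borel spaces. The treatments are binary until Section 6.

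A *model* is a joint distribution of $C$, $Z$ and the potential responses $Y(z)$, one for each treatment combination $z$. We observe $C$, $Z$ and $Y=Y(Z)$. If only the treatments in $S\subseteq M$ are set, the others keep their natural values:

$$Y(z_S)=Y(z_S,Z_{M\setminus S}),\qquad P(y\mid set(z_S))=P(Y(z_S)=y). \tag{1}$$

For $B\subseteq\{1,2,3\}$, the *potential-response vector* $\mathbf r^S_B$ lists the components $Y_B(z_S)$ for all values of $z_S$. We omit $B$ when it contains all three components, and write $\mathbf r^s$ and $\mathbf r^{st}$ for $S=\{s\}$ and $S=\{s,t\}$.

We use three kinds of assumption. The first two have the form

$$Z_t \perp\!\!\!\perp \mathbf r^S_B \mid C_A, \tag{2}$$

where $A\subseteq\{1,2,3\}$. For $t\in S$, this is an *ignorability condition* [Rosenbaum & Rubin 1983]. For $t\notin S$, it is an *instrument condition*, the independence required of $Z_t$ as an instrument for the treatments in $S$ [Imbens & Angrist 1994].

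The third kind consists of the *Markov conditions* of the network $C_k\to Y_k\leftarrow C_{k+1}$, $k=1,2,3$, with indices taken modulo 3. Under an intervention on $Z_s$ they read

$$C_2\perp\!\!\!\perp C_1,\qquad C_3\perp\!\!\!\perp (C_1,C_2),\qquad \mathbf r^s_k\perp\!\!\!\perp (C_{k+2},\mathbf r^s_1,\dots,\mathbf r^s_{k-1})\mid (C_k,C_{k+1}). \tag{3}$$

The *strong reading* takes these statements as written. The *weak reading* asserts them separately for each $z_S$, with $Y_B(z_S)$ in place of $\mathbf r^S_B$. The strong reading implies the weak one.

A model is *regular* if $P(Z=z,Y=y\mid C)>0$ almost surely, for all $z$ and $y$. It is *finite and positive* if the covariates have finite ranges and every joint value of the covariates, treatments and potential responses has positive probability.

**Definition 2.1** *A list of assumptions identifies the effect of $Z_s$ if any two models that satisfy the list and have the same distribution of $(C,Z,Y)$ also have the same $P(y\mid set(z_s))$.*

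There are four versions of this definition. We may use either reading, and we may admit all regular models or only the finite and positive ones. Theorem 5.1 covers all four.

## 3 Linking Two Interventions

Let $s\ne t$. The *link* between $s$ and $t$ on $(B,A)$ is the following set of two ignorability conditions and two instrument conditions:

$$\begin{aligned} Z_t&\perp\!\!\!\perp \mathbf r^{st}_B\mid C_A, &\qquad Z_t&\perp\!\!\!\perp \mathbf r^{s}_B\mid C_A,\\ Z_s&\perp\!\!\!\perp \mathbf r^{st}_B\mid C_A, & Z_s&\perp\!\!\!\perp \mathbf r^{t}_B\mid C_A. \end{aligned} \tag{4}$$

**Lemma 3.1** *In a regular model satisfying the weak reading of (4), $Y_B(z_s)$ and $Y_B(z_t)$ have the same conditional distribution given $C_A$, for all levels $z_s$ and $z_t$.*

**Proof.** By Eq. (1), $Y(z_s,z_t)=Y(z_s)$ on the event $Z_t=z_t$. This event has positive probability given $C_A$. The first line of (4) therefore gives

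$$\begin{aligned} P(Y_B(z_s,z_t)=y_B\mid C_A)&=P(Y_B(z_s,z_t)=y_B\mid C_A,Z_t=z_t)\\ &=P(Y_B(z_s)=y_B\mid C_A,Z_t=z_t)\\ &=P(Y_B(z_s)=y_B\mid C_A). \end{aligned}$$

The second line gives the same identity with $s$ and $t$ exchanged. $\square$

The two languages already differ here. If $Z_s$ and $Z_t$ are each $d$-separated from $\mathbf r^{st}_B$ by $C_A$, then they are jointly $d$-separated from it, and the common distribution in Lemma 3.1 is observable. Probabilistic independence does not compose in this way.

The next lemma shows how much freedom remains. A *kernel* $Q(y\mid c)$ is a conditional distribution of a response given the covariates. For a fixed distribution of $C$, draw $C$ and then $n$ independent responses from $Q(\cdot\mid C)$. Record $C_A$ and the $B$-components of the responses. We say that two kernels *agree on $(B,A)$* if they give this record the same distribution for every $n$.

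**Lemma 3.2** *For every $M$ and $\varepsilon>0$ there is an $\eta>0$ with the following property. Let $C$ have a given distribution on a finite set, and let $Q_S$, $S\subseteq M$, be kernels with $|8Q_S(y\mid c)-1|\le\eta$ for all $y,c$. Then there is a model in which:*

1. *Given $C$, the joint distribution of $Z$ and all potential responses is within a factor $1\pm\varepsilon$ of uniform.*
2. *$Z$ is uniform and independent of $C$. For each $S$, $Z_{M\setminus S}$ is independent of $(C,\mathbf r^S)$, and given $C$ the entries of $\mathbf r^S$ are independent draws from $Q_S(\cdot\mid C)$.*
3. *If $t\in S$ and the kernels $Q_S$ and $Q_{S\setminus\{t\}}$ agree on $(B,A)$, then $Z_t\perp\!\!\!\perp\mathbf r^S_B\mid C_A$.*

The proof is in Appendix I. By property 2, the observed distribution involves only the kernel $Q_\emptyset$. The other kernels can therefore be changed without changing the data.

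## 4 From Groups to Lists of Assumptions

### 4.1 The source of undecidability

An element of a group *survives* if some homomorphism to a finite group sends it to an element other than the identity. We use three published results.

- No algorithm decides, given a finite group presentation and a word $u$, whether $u$ survives [Slobodskoi 1981; see also Bridson & Wilton 2015].
- In a finitely generated group of invertible complex matrices, every element other than the identity survives [Malcev 1940].
- The trace of a trace-class operator is the sum of its nonzero eigenvalues, counted with algebraic multiplicity (Lidskii's theorem; see [Simon 2005]).

It is convenient to replace $u$ by an element whose square is the identity. Add a generator $j$, put $w=uju^{-1}j$, and add the relations $j^2=w^2=1$. Call the resulting group $\Gamma$.

If $u$ does not survive in the original group, then $u$ and hence $w$ are trivial in every finite quotient of $\Gamma$. Suppose instead that $u$ has a nontrivial image in a finite group $G_0$. Map $\Gamma$ to the wreath product $(\mathbb Z/2)^{G_0}\rtimes G_0$, sending $j$ to a basis vector. Then $w$ goes to the sum of two distinct basis vectors. Thus $w$ survives exactly when $u$ does.

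Next we put the presentation in a standard form. Introduce a letter for the identity, for each generator, for each prefix of a relator or of $w$, and for the inverse of each of these. This presents $\Gamma$ by a finite set $L$ of letters and a finite set $R$ of triples $(g,h,f)$, each meaning $gh=f$. We arrange that:

- $L$ contains distinct letters $e$ and $w$;
- $R$ contains $(w,w,e)$ and, for each $g\in L$, the triple $(e,g,g)$;
- for each $g\in L$, $R$ contains some triple $(g,g',e)$.

### 4.2 The list

Take one treatment for each triple $s=(s_1,s_2,s_3)$ in $M=L^3$. Two of them are distinguished:

$$o=(e,e,e),\qquad \star=(w,e,e).$$

The list $\Lambda$ consists of the following statements.

1. For each $s\in M$, the Markov conditions (3).
2. For each $k$ and all distinct $s,t$ with $s_k=t_k$, the link between $s$ and $t$ on $(\{k\},\{k,k+1\})$.
3. For each $k$ and each $(g,h,f)\in R$, the link on $(\{k,k+1\},\{k,k+2\})$ between the triples given by
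$$(s_k,s_{k+1},s_{k+2})=(g,h,e),\qquad (t_k,t_{k+1},t_{k+2})=(f,e,e),$$
provided they are distinct.
4. For each $k$, the link between $\star$ and $o$ on $(\{k,k+1\},\emptyset)$.
5. The ignorability condition $Z_o\perp\!\!\!\perp\mathbf r^o$.

The list is computable from the original presentation and word. Each statement sets at most two treatments and conditions on at most two covariates. We will show that $\Lambda$ identifies the effect of $Z_\star$ if and only if $w$ does not survive.

## 5 Identifiability Is Undecidable

### 5.1 Identification by a trace

Assume that $w$ does not survive. Consider any regular model satisfying the weak reading of $\Lambda$, and let $\mu_k$ be the distribution of $C_k$.

By item 1, the covariates are independent. Given $C$, the three components of $Y(z_s)$ are independent, and the distribution of the $k$-th depends only on $(C_k,C_{k+1})$. By item 2 and Lemma 3.1, that distribution depends on $(s,z_s)$ only through the letter $s_k$. We may therefore write

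$$P(Y_k(z_s)=1\mid C)=p_{k,s_k}(C_k,C_{k+1}).$$

Let $K_{k,g}:L^2(\mu_{k+1})\to L^2(\mu_k)$ be the integral operator defined by $p_{k,g}$, acting on complex functions. It is Hilbert–Schmidt, because $p_{k,g}$ is bounded. For finite covariates it is simply a matrix.

Averaging over the shared covariate multiplies these operators:

$$P(Y_k(z_s)=Y_{k+1}(z_s)=1\mid c_k,c_{k+2})=\int p_{k,s_k}(c_k,a)\,p_{k+1,s_{k+1}}(a,c_{k+2})\,d\mu_{k+1}(a).$$

Hence item 3 and Lemma 3.1 give

$$K_{k,g}K_{k+1,h}=K_{k,f}K_{k+1,e}\qquad\text{for all }(g,h,f)\in R. \tag{5}$$

Define the trace-class operators

$$U_g=K_{1,g}K_{2,e}K_{3,e},\qquad T=U_e.$$

Averaging over all three covariates gives

$$P(Y(z_\star)=(1,1,1))=\operatorname{tr}U_w,\qquad P(Y(z_o)=(1,1,1))=\operatorname{tr}T. \tag{6}$$

Let $(g,h,f)\in R$. Apply Eq. (5) to the triple $(e,h,h)$ with $k=3$ and then $k=2$, and finally to $(g,h,f)$ with $k=1$:

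$$\begin{aligned} U_gU_h&=K_{1,g}K_{2,e}\,(K_{3,e}K_{1,h})\,K_{2,e}K_{3,e}\\ &=K_{1,g}\,(K_{2,e}K_{3,h})\,T\\ &=(K_{1,g}K_{2,h})\,K_{3,e}\,T\\ &=U_fT. \end{aligned} \tag{7}$$

The triples $(e,g,g)$ now show that $T$ commutes with every $U_g$. The triple $(w,w,e)$ shows that $U_w^2=T^2$.

Let $E_\lambda$ be the generalized eigenspace of $T^2$ at a nonzero eigenvalue $\lambda$. It is finite-dimensional, since $T$ is compact. Every $U_g$ preserves it, and $T$ is invertible on it. On $E_\lambda$ put

$$\rho(g)=T^{-1}U_g .$$

Then $\rho(e)$ is the identity, and Eq. (7) gives $\rho(g)\rho(h)=\rho(f)$ for every triple in $R$. The triples $(g,g',e)$ make each $\rho(g)$ invertible, so $\rho$ is a finite-dimensional representation of $\Gamma$. Since $w$ does not survive, Malcev's theorem forces $\rho(w)$ to be the identity. Thus $U_w=T$ on every $E_\lambda$.

The space $E_\lambda$ is the sum of the generalized eigenspaces of $T$ at $\pm\sqrt\lambda$. Because $U_w^2=T^2$, it is also the sum of those of $U_w$ at $\pm\sqrt\lambda$. Lidskii's theorem gives

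$$\operatorname{tr}U_w=\sum_{\lambda\ne0}\operatorname{tr}(U_w|_{E_\lambda})=\sum_{\lambda\ne0}\operatorname{tr}(T|_{E_\lambda})=\operatorname{tr}T. \tag{8}$$

By Eq. (6), $Y(z_\star)$ and $Y(z_o)$ give the same probability to $(1,1,1)$. By item 4, they have the same two-component marginals. These quantities determine a distribution on $\{0,1\}^3$, so

$$P(y\mid set(z_\star))=P(y\mid set(z_o)). \tag{9}$$

Finally, item 5 makes the right-hand side observable:

$$P(y\mid set(z_\star))=P(y\mid z_o). \tag{10}$$

### 5.2 Two models with the same data

Assume now that $w$ has a nontrivial image in a finite group $G$ of order $N$. We construct a model from each homomorphism $\varphi:\Gamma\to G$.

Let the covariates be independent and uniform on $G$. For $s\in M$, define

$$J^s_k=\mathbf 1\{C_{k+1}=C_k\,\varphi(s_k)\}. \tag{11}$$

Under the kernel $Q_s=Q_{\{s\}}$, let the components of the response be independent, with

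$$Q_s(Y_k=1\mid C)=\tfrac12+\delta J_k^s .$$

Put $Q_\emptyset=Q_o$. For each $S$ with at least two members, put $Q_S=Q_s$ for one chosen $s\in S$.

We claim that whenever $\Lambda$ links $s$ and $t$ on $(B,A)$, the kernels $Q_s$ and $Q_t$ agree on $(B,A)$. It suffices to show that $(J^s_k)_{k\in B}$ and $(J^t_k)_{k\in B}$ have the same distribution given $C_A$.

- In item 2, $J_k^s=J_k^t$.
- In item 3, fix $C_k$ and $C_{k+2}$. Each of the two indicators equals 1 for exactly one value of $C_{k+1}$. These two values coincide if and only if $C_{k+2}=C_k\varphi(s_k)\varphi(s_{k+1})$. Since $\varphi(g)\varphi(h)=\varphi(f)\varphi(e)$, this condition is the same for $s$ and $t$.
- In item 4, the two indicators are independent and each has mean $1/N$, for every $s$.

This proves the claim. Choose $\delta>0$ small enough for Lemma 3.2, with $\varepsilon<1$.

Property 2 of that lemma gives the Markov conditions and all the instrument conditions. For each link, $Q_{\{s,t\}}$ agrees with both $Q_s$ and $Q_t$ on the relevant $(B,A)$, so property 3 gives its ignorability conditions. Property 3 also gives item 5, because $Q_o=Q_\emptyset$. The model therefore satisfies the strong reading of $\Lambda$.

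The observed distribution does not depend on $\varphi$, since $Q_o$ involves only $\varphi(e)=1$. The effect of $Z_\star$ does depend on it. The three indicators $J^\star_k$ can all equal 1 only if $\varphi(w)=1$, and expanding $E\prod_k(\frac12+\delta J_k^\star)$ gives

$$P(Y(z_\star)=(1,1,1))=\frac18+\frac{3\delta}{4N}+\frac{3\delta^2}{2N^2}+\frac{\delta^3}{N^2}\,\mathbf 1\{\varphi(w)=1\}. \tag{12}$$

The trivial homomorphism and one with $\varphi(w)\ne1$ thus give the same data and different effects. We have established the two numbered parts of our main theorem.

**Theorem 5.1** *Consider Rubin's model with binary treatments, three binary responses and three covariates of unspecified range. The list $\Lambda$ has the following properties.*

1. *If $w$ does not survive, Eq. (10) holds in every regular model that satisfies the weak reading of $\Lambda$.*
2. *If $w$ survives, there are two finite and positive models that satisfy the strong reading of $\Lambda$, have the same observed distribution, and differ in $P(y\mid set(z_\star))$. Their joint distributions can be taken within any prescribed factor $1\pm\varepsilon$ of uniform.*

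*Hence, under each of the four versions of Definition 2.1, it is undecidable whether a list of ignorability, instrument and Markov conditions identifies the effect of a given treatment. The identifying lists are not even recursively enumerable.*

**Proof.** Part 1 covers the largest of the four model classes, and part 2 uses the smallest. Under every version, then, $\Lambda$ identifies the effect exactly when $w$ does not survive. Undecidability follows from Slobodskoi's theorem.

The instances in which $w$ survives can be enumerated by searching through finite groups. If the identifying lists could also be enumerated, running both enumerations would decide survival. $\square$

**Corollary 5.2** *For the lists of Theorem 5.1:*

1. *Every sound calculus with mechanically checkable derivations fails to establish identifiability for infinitely many identifying lists.*
2. *No computable translation from lists to queries on causal diagrams preserves both identifiability and non-identifiability.*
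3. *No computable function of a list bounds the number of covariate levels needed to exhibit non-identifiability by finite and positive models.*

**Proof.** The conclusions of a calculus can be enumerated, and adding finitely many exceptions preserves this property. This proves 1. Identifiability in diagrams is decidable, which proves 2.

For fixed finite ranges, the existence of two positive models exhibiting non-identifiability is a finite system of polynomial equations and inequalities. It is therefore decidable [Tarski 1951]. A computable bound on the ranges would then decide identifiability, which proves 3. $\square$

### 5.3 Related Topics

With fixed finite ranges, probabilistic reasoning about potential responses is decidable and has a complete axiomatization [Ibeling & Icard 2020]. Several extensions of graphical identification are known to be harder than the original problem. Tikka et al. [2019] prove NP-hardness with context-specific independencies. Kivva et al. [2026] show that the do-calculus is incomplete for a problem with more general input distributions. Corollary 5.2 excludes every effective calculus for the problem studied here.

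The closest results are those of Li [2023] and Kühne and Yashfe [2022], who show that implication among conditional independence statements is undecidable. Ibeling et al. [2024] obtain undecidability for probabilistic and causal languages with variables of unrestricted range. The reductions of Li and of Kühne and Yashfe rely on some variables being functions of others, which strict positivity excludes. Theorem 5.1 holds near the uniform distribution, with only three non-binary variables and with conditioning restricted to pre-treatment covariates. Equation (1) supplies the equalities that functional dependence supplies in those reductions.

Some ingredients are borrowed. Encoding group relations of length three and appealing to the theorems of Slobodskoi and Malcev follows work on matroid representations, including that of Kühne and Yashfe. Undecidable questions about averages of products of bounded kernels appear in [Hatami & Norine 2011]. Inclusion–exclusion over sets of intervened variables is used by Tian et al. [2006] to characterize interventional distributions. Appendix I applies that device to entire potential-response vectors.

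## 6 Average Effects and Large Failures of Identification

### 6.1 The problem

The two effects in Eq. (12) differ by a very small amount. Moreover, neither depends on the level $z_\star$, so the contrast between the two levels is zero in both models. One might hope that undecidability concerns only discrepancies of no practical importance. We show that it also concerns large discrepancies in the average treatment effect

$$\mathrm{ATE}=P(Y_1=1\mid set(Z_x=1))-P(Y_1=1\mid set(Z_x=0)).$$

In this section each treatment may have any finite set of levels containing 0 and 1. All statements have the weak reading, and responses may appear as conditioning variables.

### 6.2 An extended list

Add a new treatment $Z_x$. Obtain $\Lambda'$ from $\Lambda$ by keeping items 1–4 for the treatments indexed by $L^3$, and replacing item 5 with the following statements.

- (a) $Z_o\perp\!\!\!\perp Y_1(z_o)\mid (Y_2(z_o),Y_3(z_o))$.
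- (b) $Z_x\perp\!\!\!\perp (Y_2(z_x),Y_3(z_x))$.
- (c) $Z_t\perp\!\!\!\perp Y_1(z_S)\mid (Y_2(z_S),Y_3(z_S))$, for each $t\in\{x,\star\}$ and for both $S=\{x,\star\}$ and $S=\{x,\star\}\setminus\{t\}$.

Suppose that $w$ does not survive. The derivation of Eq. (9) used neither item 5 nor the number of treatment levels, so Eq. (9) still holds.

Item (c) is a link with responses as conditioning variables. The calculation in Lemma 3.1 applies to it, because regularity gives every conditioning event positive probability. Hence the conditional distribution of $Y_1$ given $(Y_2,Y_3)$ is the same under $set(z_x)$ and $set(z_\star)$. By Eq. (9) and item (a), it equals $P(y_1\mid y_2,y_3,z_o)$. Item (b) now yields

$$P(y_1\mid set(z_x))=\sum_{y_2,y_3}P(y_1\mid y_2,y_3,z_o)\,P(y_2,y_3\mid z_x). \tag{13}$$

If $w$ survives, the same construction magnifies a rare event. We make $Y_k$ a nearly noiseless copy of $J_k^\star$. Given $Y_2=Y_3=1$, the response $Y_1$ then almost reveals whether $\varphi(w)=1$, and setting $Z_x=1$ can make this conditioning event nearly certain. Appendix II gives the details, completing the following theorem.

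**Theorem 6.1** *Under the weak reading, with treatments of unspecified finite range, the list $\Lambda'$ has the following properties.*

1. *If $w$ does not survive, Eq. (13) determines the ATE in every regular model satisfying $\Lambda'$.*
2. *If $w$ survives, then for every $\varepsilon>0$ two finite and positive models satisfy $\Lambda'$ and have the same observed distribution, with $\mathrm{ATE}>1-\varepsilon$ in one and $\mathrm{ATE}<\varepsilon$ in the other.*

*No algorithm distinguishes these two cases.*

### 6.3 Remarks

The two theorems make different concessions. The models of Theorem 5.1 have nearly uniform probabilities, but their effects differ only slightly. Those of Theorem 6.1 have very different effects, but contain small probabilities.

Both constructions let the number of treatments grow, and both use the Markov conditions (3). We do not claim undecidability for ignorability and instrument conditions alone, or for a fixed number of treatments.

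## 7 Conclusions

A diagram can be translated into assumptions on potential responses, and for such assumptions the two languages identify the same effects. The converse translation cannot be carried out in general. Lists assembled from three familiar kinds of judgment, with covariate ranges left open, can identify effects for reasons that no single effective calculus captures.

This gives a precise meaning to the advantage that Pearl [1995] attributed to graphs. Diagrams restrict which combinations of judgments can be expressed, and within that restriction identification has a complete theory. Any complete theory for Rubin's model must likewise restrict the admissible lists or the admissible models.

## Appendix I (Proof of Lemma 3.2)

Identify a binary treatment vector with a subset of $M$, and write $\triangle$ for symmetric difference. We construct responses $W_D\in\{0,1\}^3$, one for each $D\subseteq M$. We then take $Z$ uniform and independent of $(C,W)$, and put

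$$Y(z)=W_{z\triangle Z}.$$

Thus a unit responds according to the set of treatments that were changed from their natural values. The vector $\mathbf r^S$ is a function of $(W,Z_S)$, which gives the independence claims about $Z$ in property 2.

**The distribution of $W$.** Fix $C=c$. All densities below are relative to uniform distributions. Put $q_S(y)=8Q_S(y\mid c)-1$, a function with average zero.

For a nonempty family $F$ of subsets of $M$, let $b(F)$ be their intersection. Let $v(F)$ be the set of coordinates on which they do not all agree. Define

$$g_F=\sum_{E\subseteq b(F)}(-1)^{|b(F)\setminus E|}\,2^{|E|}\prod_{D\in F}q_{v(F)\cup E}(W_D), \tag{14}$$

and give $W$ the density $1+\sum_F g_F$.

Each $g_F$ averages to zero over any one $W_D$ with $D\in F$. Also $|g_F|\le3^{|M|}\eta$ when $\eta\le1$. For small $\eta$ we therefore have a probability density within $1\pm\varepsilon$. Given $Z$, the potential responses are a permutation of the $W_D$, so property 1 holds.

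**The distribution of $\mathbf r^S$.** The marginal density of $(W_D)_{D\subseteq S}$ retains exactly the terms for families of subsets of $S$. The entry $r_z$ of $\mathbf r^S$ is $W_{z\triangle Z_S}$. Given $Z_S$, its density thus has one term for each nonempty family $F$ of positions $z\subseteq S$, namely the term (14) of the shifted family $F\triangle Z_S$.

Shifting leaves $v(F)$ unchanged. When $Z_S$ is uniform, the set $O=b(F\triangle Z_S)$ is a uniform subset of $H=S\setminus v(F)$. For any numbers $a_E$, Möbius inversion gives

$$2^{-|H|}\sum_{O\subseteq H}\ \sum_{E\subseteq O}(-1)^{|O\setminus E|}2^{|E|}a_E=a_H. \tag{15}$$

After averaging over $Z_S$, the term for $F$ is therefore $\prod_{z\in F}q_S(r_z)$. Adding these terms to the constant 1 gives the density $\prod_{z\subseteq S}(1+q_S(r_z))$. This completes property 2.

**Conditioning on one treatment.** Let $t\in S$ and condition on $Z_t=\zeta$. There are three cases for the term of $F$.

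- If $t\in v(F)$, the distribution of $O$ is unchanged, and the term is $\prod_{z\in F}q_S(r_z)$.
- If $z_t=\zeta$ throughout $F$, then $O$ is a uniform subset of $H\setminus\{t\}$. By Eq. (15), the term is $\prod_{z\in F}q_{S\setminus\{t\}}(r_z)$.
- If $z_t\ne\zeta$ throughout $F$, the term is $2\prod_{z\in F}q_S(r_z)-\prod_{z\in F}q_{S\setminus\{t\}}(r_z)$. This is because the terms for the two values of $\zeta$ must average to the unconditional term.

The conditional density of $\mathbf r^S$ is therefore

$$\prod_{z\subseteq S}(1+q_S(r_z))+\Delta_\zeta-\Delta_{1-\zeta},$$

where

$$\Delta_i=\prod_{z:\,z_t=i}\bigl(1+q_{S\setminus\{t\}}(r_z)\bigr)-\prod_{z:\,z_t=i}\bigl(1+q_S(r_z)\bigr).$$

Now average over the response components outside $B$, and over $C$ given $C_A$. The latter distribution does not depend on $\zeta$, since $Z$ is independent of $C$. If the two kernels agree on $(B,A)$, both $\Delta_0$ and $\Delta_1$ average to zero. What remains does not depend on $\zeta$, which proves property 3. $\square$

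## Appendix II (Proof of Theorem 6.1, part 2)

Keep the group $G$, the covariates and the indicators (11) of Section 5.2. Again we construct a model for each homomorphism $\varphi$.

**The kernels.** Let $0<\delta<1/2$. For $s\in L^3$, let $Q_s$ have independent components with

$$Q_s(Y_k=1\mid C)=\delta+(1-2\delta)J^s_k .$$

The agreement claim of Section 5.2 remains valid, because its proof concerned only the indicators. Let $\pi_s(y_1\mid y_2,y_3)$ be the conditional distribution obtained from $Q_s$ after averaging over $C$.

Every treatment will have $\ell$ levels, including 0 and 1. For each level $i$, choose a positive distribution $\nu_i$ of $(y_2,y_3)$. Take $\nu_1(1,1)=1-\delta$ and $\nu_0(1,0)=1-\delta$, and put $\nu_i=\nu_0$ for all other $i$. Define

$$Q^i_\emptyset=\nu_i\,\pi_o,\qquad Q^i_{\{x\}}=\nu_i\,\pi_\star .$$

Neither kernel depends on $C$. Every other set $S$ of at most two treatments contains some $s\in L^3$. Choose one, and put $Q^i_S=Q_s$ for all $i$.

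**The model.** Define $V^i_D$, for $|D|\le2$, by the triangular system

$$Q^i_S=\sum_{D\subseteq S}(1-1/\ell)^{|D|}\,(1/\ell)^{|S\setminus D|}\,V^i_D,\qquad |S|\le2. \tag{16}$$

Each $V^i_D(\cdot\mid c)$ sums to one, and $V^i_D\to Q^i_D$ as $\ell\to\infty$. Only finitely many distinct kernels $Q^i_D$ occur, and all are positive. For large $\ell$, every $V^i_D$ is therefore a positive kernel. We use the same $\ell$ for both homomorphisms under comparison. For $|D|>2$, let $V^i_D$ be uniform.

Take $Z$ uniform and independent of $C$. Given $(C,Z)$, draw the potential responses independently, with

$$Y(z)\sim V^{z_x}_{\{t:\,z_t\ne Z_t\}}(\cdot\mid C).$$

This model is finite and positive. The observed response has kernel $Q_\emptyset^{Z_x}$, so the observed distribution does not depend on $\varphi$.

**The assumptions.** Let $|S|\le2$, and let $i$ denote the level of $x$ actually applied: $i=z_x$ if $x\in S$, and $i=Z_x$ otherwise. By Eq. (16), given $C$ and $i$, the response $Y(z_S)$ has kernel $Q_S^i$. This gives the Markov conditions.

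Conditioning also on $Z_t$ with $t\notin S$ leaves this kernel unchanged. For $t\in S$, the kernel becomes

$$Q^i_{S\setminus\{t\}}\quad\text{if }Z_t=z_t,\qquad\qquad \frac{\ell\,Q^i_S-Q^i_{S\setminus\{t\}}}{\ell-1}\quad\text{if }Z_t\ne z_t .$$

So the joint distribution of $(C,Y(z_S))$ given $Z_t$ is an affine combination of those induced by the kernels $Q^i_S$ and, when $t\in S$, $Q^i_{S\setminus\{t\}}$. Only $i=z_x$ occurs if $x\in S$.

A conditional distribution shared by several distributions is also shared by their affine combinations. It therefore suffices to check that the kernels involved in each statement share the conditional distribution concerned.

- For the links in items 2–4, this is the agreement claim.
- For (a), $Q_o$ and every $Q^i_\emptyset$ have the conditional distribution $\pi_o$.
- For (b), $Q^i_{\{x\}}$ and $Q^i_\emptyset$ have the marginal $\nu_i$.
- For (c), $Q_\star$, $Q^i_{\{x\}}$ and $Q^i_{\{x,\star\}}$ all have the conditional distribution $\pi_\star$.

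The model thus satisfies $\Lambda'$.

**The effects.** In this model,

$$\mathrm{ATE}=\sum_{y_2,y_3}\bigl(\nu_1(y_2,y_3)-\nu_0(y_2,y_3)\bigr)\,\pi_\star(1\mid y_2,y_3).$$

As $\delta\to0$, the distribution of the response under $Q_\star$ tends to that of $(J_1^\star,J_2^\star,J_3^\star)$. The values $(1,1)$ and $(1,0)$ of $(J_2^\star,J_3^\star)$ both have positive probability, since $N\ge2$.

If $\varphi$ is trivial, then $J_2^\star=1$ implies $J_1^\star=J_3^\star$. Hence $\pi_\star(1\mid1,1)\to1$ and $\pi_\star(1\mid1,0)\to0$, and the ATE tends to 1.

If $\varphi(w)\ne1$, then $J_2^\star=J_3^\star=1$ implies $J_1^\star=0$. Hence $\pi_\star(1\mid1,1)\to0$, and the upper limit of the ATE is at most 0.

Choosing $\delta$ small, and then $\ell$ large, gives the two required models. $\square$
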